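\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\ph}{\hat{\mathbf{p}}}
\newcommand{\G}{\bar\Gamma}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title[Undecidability of equilibrium stability]{Time-inconsistent stopping: undecidability of equilibrium stability \& the complexity of finding equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 60G40; Secondary 91A26, 91A68, 03D35}

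\begin{abstract}
We consider stopping a finite absorbing Markov chain when the criterion contains a non-linear function $g$ of an expectation. Christensen and Lindensj\"o asked when the myopic adjustment process returns to an equilibrium after a small perturbation, and when it converges from every starting point. For polynomial $g$ we prove that each question is algorithmically decidable if and only if $g$ is convex. Both are undecidable already for the variance problem with five payoff values. We also show that finding an equilibrium is hard for every non-affine polynomial $g$. For the mean-variance problem, existence is NP-complete and global stability is PSPACE-complete. For the variance problem, finding an approximate equilibrium is PPAD-complete at a fixed accuracy.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $X$ be an absorbing Markov chain on a finite set $E$, and suppose that an agent at the state $x$ evaluates a stopping time $\tau$ by
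\begin{equation}\label{payoff}
J_\tau(x)=\E_x(f(X_\tau))+g\big(\E_x(h(X_\tau))\big),\qquad f,h:E\to\R,\quad g:\R\to\R .
\end{equation}
The standard examples are the mean-variance and variance criteria. When $g$ is not affine, agents at different states may disagree about the best stopping rule. Following Strotz \cite{Strotz}, one then looks for an equilibrium, that is, a rule from which none of them wants to deviate.

Christensen and Lindensj\"o \cite{CL} developed the theory of \eqref{payoff} with the aim of finding such rules. They proved existence for concave $g$ and gave a mean-variance problem without an equilibrium. Both as an algorithm and as a test of stability they proposed the \emph{myopic adjustment process}, in which all states repeatedly play a best response to the current strategy. In \cite[Section 5]{CL} they raised two questions.

\smallskip
\textbf{1.} When does the process return to an equilibrium after a small perturbation?

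\textbf{2.} When does it converge to an equilibrium from every initial strategy?
\smallskip

Our main result determines, for every polynomial $g$, whether these questions of local and global stability can be answered by an effective criterion. They can if and only if $g$ is convex. For any other $g$, no algorithm can even tell a globally stable equilibrium from one that is not locally stable. This excludes, for example, any characterization by polynomial inequalities or eigenvalue conditions computed from the data. We also show that the search for an equilibrium is computationally hard as soon as $g$ is not affine. The results are as follows; only the first row is classical.

\begin{center}\small
\begin{tabular}{llll}
\hline
$g$ & equilibria & local stability & global stability\\
\hline
affine & polynomial time & always holds & always holds\\
convex, not affine & existence NP-complete & decidable & PSPACE-complete\\
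concave, not affine & approximation PPAD-complete & undecidable & undecidable\\
neither & existence NP-hard & undecidable & undecidable\\
\hline
\end{tabular}
\end{center}

The second row holds for the mean-variance problem and the third for the variance problem, although in these problems $f$ is determined by $h$.

Section \ref{sec:problem} contains the definitions and the time-consistent case. In Section \ref{sec:sim} we show that for non-convex $g$ the myopic adjustment process can reproduce any continuous piecewise linear map, up to an error which is quadratic in the distance from an equilibrium. In Section \ref{sec:stab} we construct a map whose stability encodes the halting problem in spite of such errors, and deduce the main result. Section \ref{sec:app} treats the complexity of the mean-variance and variance problems and then of general $g$. Section \ref{sec:disc} discusses the scope of the results. Two technical lemmas are proved in the appendix.

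\subsection{Iterative methods \& related literature}

Non-existence of mean-variance stopping equilibria for finite chains was also shown by Bayraktar, Zhang and Zhou \cite{BZZ}. For diffusions, \eqref{payoff} is studied in \cite{CL2}, and regularization and penalization methods are developed in \cite{DZ,LY}.

Convergence of best-response iterations under time-inconsistency is known in several settings. For stopping under decreasing impatience it follows from monotonicity \cite{HN,HZ}. For entropy-regularized control it is proved on a finite horizon in \cite{HYZ}, and under strong discounting in \cite{CW}. In the other direction, \cite{CL} and \cite{CW} give small examples of cycles and of unstable equilibria. Such examples leave open the possibility of a general stability criterion, or of a better algorithm. We know of no earlier undecidability or hardness result for \eqref{payoff}. The hardness results for the planning model of Kleinberg and Oren \cite{KO}, such as \cite{AK}, concern the design of tasks for a present-biased agent on an acyclic graph.

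In other classes of games, Andrade, Frongillo and Piliouras \cite{AFP} proved that reachability is undecidable for the replicator dynamics. Fabrikant and Papadimitriou \cite{FP} proved PSPACE-completeness results for best-response dynamics, and stationary equilibria of stochastic games are PPAD-hard \cite{DGZ}. The simulation of machines by piecewise linear maps goes back to \cite{KCG,SS}, and Blondel, Bournez, Koiran and Tsitsiklis \cite{BBKT} proved that stability of such maps is undecidable. We borrow from this literature the idea of storing a counter $n$ as the number $2^{-n}$.

\section{Problem formulation}\label{sec:problem}

Throughout, $g$ is a fixed polynomial with rational coefficients. An \emph{instance} consists of a set $E$ of $N$ states, a rational transition matrix, and rational $f$ and $h$. We write $|\cdot|$ for the maximum norm, and scalar operations act on vectors coordinatewise.

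\begin{assumption}
From every state the chain can reach an absorbing state.
\end{assumption}

A \emph{strategy} is a vector $\p\in[0,1]^E$, and it is \emph{pure} if $\p\in\{0,1\}^E$. The time $\tau_\p$ stops with probability $p_x$ at each visit to $x$, using independent coins. On $\{\tau_\p=\infty\}$ we let $X_{\tau_\p}$ be the state in which $X$ is absorbed. Put $r(x)=(f(x),h(x))$, $U(\phi,\psi)=\phi+g(\psi)$ and
\[
w_\p(x)=\E_x\big(\E_{X_1}(r(X_{\tau_\p}))\big),\qquad K(x,q,\p)=U\big(qr(x)+(1-q)w_\p(x)\big).
\]
We call $r(x)$ the \emph{reward} of $x$ and $h(x)$ its \emph{payoff}. The number $K(x,q,\p)$ is the value of stopping now with probability $q$ and following $\p$ afterwards. In particular, the value of $\p$ is $J_\p(x)=K(x,p_x,\p)$.

\begin{definition}[Equilibrium]
A strategy $\p$ is an \emph{$\eps$-equilibrium} if $J_\p(x)\ge K(x,q,\p)-\eps$ for all $x\in E$ and $q\in[0,1]$. It is an \emph{equilibrium} if this holds with $\eps=0$. Two equilibria are \emph{equivalent} if they have the same value function.
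\end{definition}

\begin{definition}[Myopic adjustment and stability]
Let $\G(\p)_x$ be the largest maximizer of $K(x,\cdot,\p)$ on $[0,1]$. The \emph{myopic adjustment process} is the sequence $\p_{t+1}=\G(\p_t)$. An equilibrium $\ph$ is \emph{globally stable} if the process converges to an equivalent equilibrium from every $\p_0$. It is \emph{locally stable} if this holds for all $\p_0$ in a neighborhood of $\ph$, and \emph{unstable} otherwise.
\end{definition}

The notions of equilibrium and stability are those of \cite{CL}. An equilibrium which is part of the input of a decision problem is understood to be rational. The \emph{variance problem} has $f=h^2$ and $g(y)=-y^2$, so that $J_\tau=\operatorname{Var}(h(X_\tau))$. The \emph{mean-variance problem} with rational risk aversion $\gamma>0$ has $f=-\gamma h^2$ and $g(y)=y+\gamma y^2$, so that $J_\tau=\E(h(X_\tau))-\gamma\operatorname{Var}(h(X_\tau))$. Different states may have the same payoff; see Remark \ref{rem:inj}.

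\subsection{The time-consistent case}

For affine $g$ the process is ordinary policy iteration.

\begin{proposition}
If $g$ is affine, the process reaches an equilibrium within $N$ steps, and every equilibrium is globally stable.
\end{proposition}

\begin{proof}
We may take $g=0$. Let $P$ be the transition matrix and $J_t=J_{\p_t}$. Then $J_t\le\max\{f,PJ_t\}=\p_{t+1}f+(1-\p_{t+1})PJ_t$. Since $\tau_{\p_{t+1}}$ is finite, iterating this inequality gives $J_t\le J_{t+1}$. Hence $\p_1,\p_2,\dots$ are the indicators of the decreasing non-empty sets $\{f\ge PJ_t\}$, $t\ge0$, and $\p_N$ is a fixed point. All equilibria are optimal \cite[Section 2.1]{CL}, and thus equivalent.
\end{proof}

\section{Simulation by the myopic adjustment process}\label{sec:sim}

In this section $g$ is not convex. We begin with three types of states which influence each other's best responses with prescribed signs.

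\begin{lemma}\label{lem:types}
There are an open interval $I$ on which $g''<0$, and rational points $r_a,\bar w_a$ for $a\in\{0,+,-\}$ and $o_1,\dots,o_4$, all in $\R\times I$, with the following properties.
\begin{enumerate}
\item[(i)] Each $\bar w_a$ lies in the interior of the convex hull of $o_1,\dots,o_4$.
\item[(ii)] For $w$ near $\bar w_a$, the function $q\mapsto U(w+q(r_a-w))$ is strictly concave on a fixed neighborhood of $[0,1]$ and has a stationary point $R_a(w)$ there. The function $R_a$ is smooth and $R_a(\bar w_a)=0$.
\item[(iii)] The number $\kappa(a,b)=\nabla R_a(\bar w_a)\cdot(r_b-\bar w_b)$ is positive for $(a,b)=(+,0),(-,0),(0,+)$, and negative for the other six pairs.
\end{enumerate}
If $g(y)=-y^2$, all $r_a$ and $o_j$ can be taken of the form $(h^2,h)$ with $h\in\{0,\pm1,\pm2\}$.
\end{lemma}

\begin{proof}
Write $r_a=(f_a,h_a)$, $\bar w_a=(\phi_a,\psi_a)$ and $D_a=h_a-\psi_a$. For $w=(\phi,\psi)$, the derivative of the function in (ii) is $f_a-\phi+g'(\psi+q(h_a-\psi))(h_a-\psi)$. Suppose that $D_a\ne0$ and $f_a-\phi_a=-g'(\psi_a)D_a$ for each $a$. Then the implicit function theorem gives (ii), together with
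\begin{equation}\label{kappa}
\kappa(a,b)=-\frac{D_b}{D_a^2}\left(D_a+\frac{g'(\psi_b)-g'(\psi_a)}{g''(\psi_a)}\right).
\end{equation}

For $g(y)=-y^2$ take $r_0=(0,0)$, $r_\pm=(4,\pm2)$, $\bar w_0=(2,1)$ and $\bar w_\pm=(2,\pm1)$, and let the $o_j$ be $(1,\pm1)$ and $(4,\pm2)$. With rows and columns in the order $0,+,-$,
\begin{equation}\label{kappa2}
\kappa=\begin{pmatrix}-1&1&-3\\ 1&-1&-1\\ 1&-1&-1\end{pmatrix}.
\end{equation}

For general $g$ fix a rational $y_0$ with $g''(y_0)<0$ and a small rational $\rho>0$. Apply $y\mapsto y_0+\rho y$ to the above values of $h_a$ and $\psi_a$, put $\phi_a=0$ and $f_a=-g'(\psi_a)D_a$, and let the $o_j$ be the four points $(\pm1,y_0\pm2\rho)$. As $\rho\to0$, \eqref{kappa} tends to \eqref{kappa2}.
\end{proof}

All instances in this section use only the seven rewards $r_a$ and $o_j$. For $g(y)=-y^2$ they are therefore variance problems with payoffs in $\{0,\pm1,\pm2\}$.

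For $k\in\mathbb N$ let $S_k(y)=1-\big((1-y^+/k)^+\big)^k$. This function is non-decreasing and $1$-Lipschitz, and
\begin{equation}\label{Sk}
0\le y^+-S_k(y)\le (y^+)^2/2 .
\end{equation}

\begin{proposition}\label{prop:net}
Let $W\in\Q^{n\times n}$, let $b\in\Q^n$ be non-negative, and let $\eps>0$ be rational. One can compute $k\in\mathbb N$, an instance and a pure equilibrium $\ph$ such that, for some set of strategies $\mathcal C$, some continuous $Z:[0,1]^E\to[0,1]^n$ and some constant $C$, the following hold.
\begin{enumerate}
\item[(a)] $|\G(\p)-\ph|\le C|\p-\ph|$ for all $\p$, and every process enters $\mathcal C$ within $k+2$ steps.
\item[(b)] $Z(\mathcal C)=[0,1)^n$, and $|\p-\ph|\le|Z(\p)|\le k|\p-\ph|$ on $\mathcal C$.
\item[(c)] If $\p\in\mathcal C$ and $z=Z(\p)$, then $\G^2(\p)\in\mathcal C$ and
\begin{equation}\label{net}
Z(\G^2(\p))=S_k(Wz-b+e)\quad\text{for some $e$ with } |e|\le\eps|z|^2 .
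\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: the chain.} Consider finitely many \emph{units} $i$, each with a type $a(i)\in\{0,+,-\}$ and a rational number $\beta_i\ge0$. Let $A$ be a rational matrix such that $A_{ij}$ has the strict sign of $\kappa(a(i),a(j))$. These data are chosen in Step 3. Write $r_i=r_{a(i)}$ and $R_i=R_{a(i)}$.

We take $k$ large. All implied constants in Steps 1 and 2 can be computed from $A$, $\beta$ and finitely many bounds which depend only on $g$, so a suitable $k$ can be computed. Put
\[
w_i^0=\frac{\bar w_{a(i)}+\beta_ir_i/k}{1+\beta_i/k},\qquad
G_{ij}=\frac{A_{ij}}{k\,\nabla R_i(w_i^0)\cdot(r_j-w_j^0)},\qquad P=G(\Id+G)^{-1}.
\]
Since $w_i^0-(\beta_i/k)(r_i-w_i^0)=\bar w_{a(i)}$, we have $R_i(w_i^0)=-\beta_i/k$. Implicit differentiation shows that $G$ is rational. Each $kG_{ij}$ has a positive limit as $k\to\infty$. Hence $P=G+O(k^{-2})$ has positive entries of order $1/k$. Moreover $(\Id-P)^{-1}P=G$.

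The chain has four absorbing states, with rewards $o_1,\dots,o_4$. Unit $i$ consists of $k$ states with reward $r_i$, which are passed deterministically in the order $(i,k),(i,k-1),\dots,(i,1)$. From $(i,1)$ the chain jumps to $(j,k)$ with probability $P_{ij}$, and otherwise it is absorbed. We choose rational absorption probabilities whose contribution to the expected reward is $w_i^0-\sum_jP_{ij}w_j^0$. This is possible for large $k$ by Lemma \ref{lem:types}(i). Let $\ph$ be $1$ at the absorbing states and $0$ elsewhere.

\emph{Step 2: best responses.} For any $\p$ let $\pi_i=1-\prod_l(1-p_{(i,l)})$ and $w_i=w_\p(i,1)$. By the Markov property,
\[
w_i-w_i^0=\sum_jP_{ij}\big(w_j-w_j^0+\pi_j(r_j-w_j)\big),\quad\text{so}\quad
w_i-w_i^0=\sum_jG_{ij}\pi_j(r_j-w_j).
\]
The $w_j$ are bounded, so $w_i-w_i^0=O(|\pi|/k)$. Replacing $w_j$ by $w_j^0$ in the last sum therefore causes an error $O(|\pi|^2/k^2)$. Taylor's formula gives, uniformly in $\p$,
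\begin{equation}\label{input}
y_i:=kR_i(w_i)=(A\pi)_i-\beta_i+O(|\pi|^2/k).
\end{equation}
We take $k$ so large that always $y_i<k$ and the error term is at most $|\pi|$.

The continuation value at $(i,l)$ is $w_i+\pi'(r_i-w_i)$, where $\pi'=1-\prod_{l'<l}(1-p_{(i,l')})$. If $\pi'<1$, Lemma \ref{lem:types}(ii) shows that the best response is unique and equals
\begin{equation}\label{BR}
\G(\p)_{(i,l)}=\Big(\frac{y_i/k-\pi'}{1-\pi'}\Big)^+\le \frac{y_i^+}{k}<1 .
\end{equation}
This yields $\G(\ph)=\ph$ and the inequality in (a), which is trivial when $|\p-\ph|=1$.

Call $\p$ \emph{regular} if it equals $1$ exactly at the absorbing states. By \eqref{BR} and induction on $l$, every process has $(\p_t)_{(i,l)}<1$ for $t\ge l$. So $\p_k$ is regular. Also, $\G$ preserves regularity. If $\p$ is regular and $\tilde\pi$ belongs to $\G(\p)$, then \eqref{BR} gives
\begin{equation}\label{act}
\tilde\pi_i\le S_k(y_i),\qquad\text{with equality if }\pi_i=0 .
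\end{equation}

\emph{Step 3: the choice of $A$.} Take $n$ units of each type. Let $\beta=b$ on the units of type $0$, and $\beta=0$ on the others. Let $B=\Id+\mathbf 1\mathbf 1^T$, and write $WB^{-1}=C_+-C_-$, where $C_\pm$ have positive rational entries. For a small rational $\delta>0$, define four blocks of $A$ by
\[
A_{+,0}=A_{-,0}=\delta B,\qquad A_{0,+}=C_+/\delta,\qquad A_{0,-}=-C_-/\delta .
\]
Let all remaining entries equal $-M$, where $M-2$ is the largest entry of these blocks. The signs agree with Lemma \ref{lem:types}(iii).

Let $m_0$ be the sum of the $\pi_i$ over the units of type $0$, and $m_1$ the sum over the other units. By \eqref{input}, a unit of type $0$ has
\[
y_i\le(M-2)m_1-Mm_0+(m_0+m_1)=(M-1)(m_1-m_0).
\]
In the same way the other units have $y_i\le(M-1)(m_0-m_1)$. So for a regular strategy, $m_1\le m_0$ forces $m_0=0$ at the next step, and $m_0\le m_1$ forces $m_1=0$ at the next step.

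Let $\mathcal C$ be the set of regular strategies with $m_1=0$, and let $Z(\p)$ list the $\pi_i$ of the units of type $0$. We have shown that $\p_{k+1}$ or $\p_{k+2}$ lies in $\mathcal C$, which completes (a). Part (b) follows from the definition of $\pi_i$.

Finally let $\p\in\mathcal C$ and $z=Z(\p)$. Then $\G(\p)$ has $m_0=0$. By \eqref{input} and \eqref{act}, its units of type $+$ and of type $-$ both have $\pi$-values of the form $S_k(\delta Bz+O(|z|^2/k))$. By \eqref{Sk} these differ from $\delta Bz$ by at most $\delta^2|Bz|^2/2+O(|z|^2/k)$. One more step gives $\G^2(\p)\in\mathcal C$ and the identity in \eqref{net}, with $|e|\le(c_1\delta+c_2/k)|z|^2$. Here $c_1$ depends only on $W$, and $c_2$ does not depend on $k$. Choose first $\delta$ and then $k$.
\end{proof}

\begin{remark}[Interpretation]
A unit is a row of $k$ agents who face the same decision. Each of them reacts to a change as if the others would not, so together they overreact by a factor $k$. This offsets the weak coupling between units. The same overreaction, there caused by repeated visits to one state, lies behind the unstable example in \cite[Section 6.2]{CL}.
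\end{remark}

\begin{definition}
A map is \emph{piecewise linear} if it is given by an expression built from coordinates and rational constants by sums, rational multiples, maxima and minima. An \emph{$\eta$-orbit} of $\Phi:[0,2]^d\to[0,1]^d$ is a sequence $(\xi_n)$ in $[0,2]^d$ such that $|\xi_{n+1}-\Phi(\xi_n)|\le\eta|\xi_n|^2$ for all $n$.
\end{definition}

\begin{theorem}[Simulation]\label{thm:sim}
Let $\Phi:[0,2]^d\to[0,1]^d$ be piecewise linear with $\Phi(0)=0$, and let $\eta>0$ be rational. One can compute an instance and a pure equilibrium $\ph$ such that, for some set of strategies $\mathcal D$, some continuous $\Xi:[0,1]^E\to\R^d$ and some $C,L\in\mathbb N$, the following hold.
\begin{enumerate}
\item[(a)] $|\G(\p)-\ph|\le C|\p-\ph|$ for all $\p$, and every process enters $\mathcal D$ within $C$ steps.
\item[(b)] $\Xi(\mathcal D)=[0,2]^d$, and $C^{-1}|\p-\ph|\le|\Xi(\p)|\le C|\p-\ph|$ on $\mathcal D$.
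\item[(c)] If $\p_0\in\mathcal D$, then $\p_{2Ln}\in\mathcal D$ for all $n$, and $(\Xi(\p_{2Ln}))_n$ is an $\eta$-orbit of $\Phi$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:layers}, $\Phi=\Lambda_L\circ\dots\circ\Lambda_1$ on $[0,2]^d$, where $\Lambda_l(\xi)=(W_l\xi-b_l)^+$ and $b_l\ge0$. Since $\Phi\le1$, we may append two maps and assume that $\Lambda_{L-1}(\xi)=(\xi,(\xi-1)^+)$ and $\Lambda_L(\xi,\xi')=(\xi-\xi')^+$.

Divide the coordinates of $\R^n$ into layers indexed modulo $L$, so that $\Lambda_l$ maps layer $l-1$ to layer $l$. Let $W$ have the block $W_l$ from layer $l-1$ to layer $l$. Let all its other entries equal $-M$, where $M-2$ bounds the absolute values of the entries of the $W_l$. For a small rational $\delta\in(0,1/2)$ let $b$ equal $\delta b_l$ on layer $l$. Apply Proposition \ref{prop:net} with $\eps=\delta/3$.

Let $m_l$ be the sum of the coordinates of $z$ in layer $l$, and let $m=\sum_lm_l$. On layer $l$,
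\[
Wz-b+e\le(M-2)m_{l-1}-M(m-m_{l-1})+m=(M-1)(2m_{l-1}-m).
\]
The right side is positive for at most one $l$. Hence after one application of \eqref{net}, $z$ is supported on a single layer, and each further application moves the support to the next layer.

If $z$ is supported on layer $L-2$, then two applications later layer $0$ contains
\[
S_k\big(S_k(z+e_1)-S_k(z-\delta+e_2)+e_3\big)\le\delta+3\eps=2\delta .
\]
Let $\mathcal D$ consist of those $\p\in\mathcal C$ for which $Z(\p)$ is supported on layer $0$ and $|Z(\p)|\le2\delta$. Let $\Xi(\p)$ be the part of $Z(\p)/\delta$ in layer $0$. Then (a), (b) and $\G^{2L}(\mathcal D)\subset\mathcal D$ follow.

If $z=\delta\xi$ is supported on layer $l-1$, then by \eqref{Sk} and \eqref{net} its successor $\delta\xi'$ satisfies $|\xi'-\Lambda_l(\xi)|\le\delta|\xi|^2+\delta|\Lambda_l(\xi)|^2/2$. The $\Lambda_l$ are Lipschitz and vanish at $0$. So for $|\xi|\le2$ the error after $L$ applications is at most $c\delta|\xi|^2$, where $c$ is computable from the $W_l$. Choose $\delta\le\eta/c$.
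\end{proof}

\section{Equilibrium stability}\label{sec:stab}

A \emph{two-counter machine} has counters $n_1,n_2\in\mathbb N_0$, initially zero, and finitely many instructions $\ell$. Among them are an initial instruction and a different halting instruction $\ell_*$. Every instruction other than $\ell_*$ is of one of two kinds. The first increments a counter and jumps to a given instruction. The second tests a counter: if it is zero the machine jumps to one instruction, and otherwise it decrements the counter and jumps to another. It is undecidable whether such a machine halts \cite{Minsky}.

\begin{theorem}\label{thm:main}
Suppose $g$ is not convex. From a two-counter machine one can compute an instance and a pure equilibrium $\ph$ such that:
\begin{itemize}
\item if the machine never halts, the myopic adjustment process converges to $\ph$ from every initial strategy;
\item if the machine halts, there are initial strategies arbitrarily close to $\ph$ from which the process does not converge.
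\end{itemize}
In particular, local stability and global stability are undecidable. For $g(y)=-y^2$ the instance is a variance problem with payoffs in $\{0,\pm1,\pm2\}$.
\end{theorem}

By Theorem \ref{thm:sim} we need a map whose behavior is the same along all $\eta$-orbits. We first encode one step of the machine. The \emph{code} of a configuration $(\ell,n_1,n_2)$ is the vector $y=((y_{\ell'})_{\ell'},\nu_1,\nu_2)$ with $y_\ell=1$, $\nu_i=2^{-n_i}$ and all other coordinates zero. We say that $y\ge0$ \emph{represents} the configuration at level $c>0$ with accuracy $\eps$ if
\[
|y_\ell/c-1|\le\eps,\qquad |2^{n_i}\nu_i/c-1|\le\eps\quad(i=1,2),\qquad y_{\ell'}\le\eps c\quad(\ell'\ne\ell).
\]

\begin{lemma}\label{lem:step}
One can compute a piecewise linear map $\Theta$ with $0\le\Theta(y)\le|y|$ for $y\ge0$ and the following property. If $y$ represents a non-halting configuration with accuracy $\eps\le1/20$, then $\Theta(y)$ represents its successor at the same level and with the same accuracy.
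\end{lemma}

\begin{proof}
An increment gives one transition between instructions, and a test gives two. A transition $e$ multiplies $2^{-n_i}$ by a factor $\theta_{e,i}\in\{1/2,1,2\}$. If $e$ starts at $\ell$, put
\[
\gamma_e(y)=\Big(\min\big\{|y|,\ 10(y_\ell-\tfrac12|y|),\ \pm10(\nu_i-\tfrac34|y|)\big\}\Big)^+ .
\]
The last entry is present only if $\ell$ tests counter $i$. It has the sign $+$ for the zero branch and $-$ for the other. Let the $\ell'$-coordinate of $\Theta(y)$ be the maximum of $\gamma_e(y)$ over the transitions ending at $\ell'$, or $0$ if there are none. Let its $\nu_i$-coordinate be $\max_e\min\{\gamma_e(y),\theta_{e,i}\nu_i\}$.

By homogeneity we may assume that the level is $1$, so $1-\eps\le|y|\le1+\eps$. For the transition which the machine takes, the second and third entries are at least $10(1-7\eps)/4\ge|y|$. Hence $\gamma_e=|y|$. For every other transition one entry is negative, and $\gamma_e=0$. The claim follows.
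\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $y^0$ be the code of the initial configuration. For $\xi=(a,v,y)\in[0,2]^d$, with scalars $a$ and $v$, write $\alpha=|\xi|$ and $\sigma=\max\{v,y_{\ell_*}\}$. Define $\Phi(\xi)=(a',v',y')$ by
\begin{align*}
a'&=\min\big\{1,\max\{\alpha/4,\min\{4\alpha,16\sigma-4\alpha\}\}\big\}, &
\omega&=\min\{a',(16\sigma-8\alpha)^+\},\\
v'&=\min\{\omega,(4-8\alpha)^+\}, &
\chi&=\min\{\omega,(8\alpha-4)^+\},\\
y'&=\min\{\Theta(y)/4,(\alpha/2-2\sigma)^+\}+\chi y^0 .
\end{align*}
The idea is as follows. While the machine runs, $\xi$ shrinks by a factor $4$ at each step, which makes the quadratic errors harmless. Halting raises an alarm, recorded by $\sigma$. The alarm erases the machine, lets $\xi$ grow back to size one and restarts the computation. An arbitrary initial point may raise false alarms, and we must show that it cannot do so infinitely often.

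We have $\Phi(0)=0$ and $|\Phi(\xi)|=a'\in[\alpha/4,1]$, since the two terms in $y'$ are never both non-zero. Also $a'=\alpha/4$ if $\sigma\le\alpha/4$, and $a'=\min\{1,4\alpha\}$ if $\sigma\ge\alpha/2$.

Let $\eta=10^{-6}$ and let $(\xi_n)$ be an $\eta$-orbit, with associated quantities $\alpha_n,\sigma_n,\chi_n,v_n,y_n$. Then $\alpha_{n+1}\ge\alpha_n/5$, so the error in step $n$ satisfies
\begin{equation}\label{err}
\eta\alpha_n^2\le10^{-5}\alpha_{n+1}.
\end{equation}
Call a time $n$ \emph{quiet} if $\sigma_n\le\alpha_n/4$. At a quiet time,
\[
|\alpha_{n+1}-\alpha_n/4|\le\eta\alpha_n^2,\qquad |y_{n+1}|\le|y_n|/4+\eta\alpha_n^2,\qquad v_{n+1}\le\eta\alpha_n^2 .
\]
If $n,\dots,n+j-1$ are quiet, with $j\ge1$, then summing geometric series gives
\begin{equation}\label{quiet}
|4^j\alpha_{n+j}-\alpha_n|\le10^{-3}\alpha_n,\qquad 4^j|y_{n+j}|\le|y_n|+10^{-3}\alpha_n,\qquad v_{n+j}\le10^{-5}\alpha_{n+j}.
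\end{equation}
Let $T\in\{1,2,\dots,\infty\}$ be the halting time. We need two facts.

\smallskip
\emph{Fact 1. If $\max\{v_n,|y_n|\}\le\alpha_n/10$, then all times from $n$ on are quiet.} This follows from \eqref{quiet} by induction.

\smallskip
\emph{Fact 2. Suppose $c=\chi_n>0$. If $c\le1/20$, then all times after $n$ are quiet. If $c>1/20$, then $n+1+j$ is quiet for $0\le j<T$, and for every finite $j\le T$ the vector $y_{n+1+j}$ represents the $j$th configuration at level $c4^{-j}$ with accuracy $10^{-3}$.}

Indeed, $\chi_n>0$ implies $\sigma_n>\alpha_n/2$ and $\alpha_n>1/2$. So $\Phi(\xi_n)=(1,0,cy^0)$, and $\xi_{n+1}$ is within $4\eta$ of this point. If $c\le1/20$, Fact 1 applies at $n+1$. Otherwise $y_{n+1}$ represents the initial configuration with accuracy $80\eta$, and we use induction on $j$. At time $n+1+j$ with $j<T$, the induction hypothesis and \eqref{quiet} give $|4^j\alpha-1|\le0.002$ and $\sigma\le10^{-3}4^{-j}\le\alpha/8$. Hence this time is quiet, $y'=\Theta(y)/4$, and Lemma \ref{lem:step} applies. The error in this step is at most $1.01\eta16^{-j}$. The non-zero coordinates of the next code, multiplied by its level, are at least $c8^{-j-1}\ge8^{-j}/160$. So the accuracy deteriorates by at most $162\eta2^{-j}$, and it never exceeds $404\eta<10^{-3}$.

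\smallskip
\emph{Case 1: $T=\infty$.} We claim that all sufficiently large times are quiet. Suppose not. By Fact 2, $\chi_n=0$ for all $n$. Let $n$ be a time which is not quiet. Then $y'=0$ at $\xi_n$, so $|y_{n+1}|\le10^{-5}\alpha_{n+1}$ by \eqref{err}. If $n+1$ were quiet, then by \eqref{quiet} Fact 1 would apply at $n+2$, contrary to our supposition.

By induction, no time $m\ge n$ is quiet, and $|y_{m+1}|\le10^{-5}\alpha_{m+1}$ for all such $m$. Therefore $v_{m+1}>\alpha_{m+1}/4>0$. By \eqref{err} this requires $v'>0$ at $\xi_m$, that is, $\sigma_m>\alpha_m/2$ and $\alpha_m<1/2$. But then $a'\ge2\alpha_m$, and $\alpha_{m+1}\ge1.9\alpha_m$ for all $m\ge n$. This is impossible for a bounded sequence.

The claim and \eqref{quiet} show that every $\eta$-orbit tends to $0$. In the instance of Theorem \ref{thm:sim}, every process therefore converges to $\ph$.

\smallskip
\emph{Case 2: $T<\infty$.} Suppose that for some $n$ and some $j\ge1$,
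\begin{equation}\label{armed}
\sigma_n\ge3\alpha_n/4\quad\text{and}\quad|4^j\alpha_n-1|\le0.002 .
\end{equation}
Whenever $\sigma\ge3\alpha/4$ and $\alpha\le3/8$, we have $\Phi(\xi)=(a',a',0)$ with $a'=\min\{1,4\alpha\}$. This applies at the times $n,\dots,n+j-1$, and the relative errors in these steps sum to less than $\eta$. Hence $|\alpha_{n+j}-1|\le0.01$ and $\sigma_{n+j}\ge3\alpha_{n+j}/4$, which gives $\chi_{n+j}=1$. By Fact 2 and \eqref{quiet}, condition \eqref{armed} holds again $T+1$ steps later, with $T$ in place of $j$. Thus $\alpha_m\ge0.99$ infinitely often and $\alpha_m\le0.26$ infinitely often.

By Theorem \ref{thm:sim}(b) there is $\p_0\in\mathcal D$ with $\Xi(\p_0)=(4^{-j},4^{-j},0)$, and $\p_0\to\ph$ as $j\to\infty$. This point satisfies \eqref{armed}. Since $\Xi$ is continuous, the process from $\p_0$ does not converge.
\end{proof}

Local stability allows the process to make a large excursion before it returns. Excluding such excursions does not restore decidability. Call $\ph$ \emph{Lyapunov stable} if $\sup_t|\p_t-\ph|\to0$ as $\p_0\to\ph$, and \emph{asymptotically stable} if in addition $\p_t\to\ph$ for all $\p_0$ near $\ph$.

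\begin{theorem}\label{thm:lyap}
If $g$ is not convex, then Lyapunov stability and asymptotic stability of a pure equilibrium are undecidable. The same holds for the variance problem with payoffs in $\{0,\pm1,\pm2\}$.
\end{theorem}

\begin{proof}
Let $\operatorname{sat}_a$ be the projection onto $[-a,a]$. Call a map nilpotent if one of its iterates vanishes identically. By \cite{BBKT} it is undecidable, given a rational $m\times m$ matrix $B$, whether $F_0(y)=\operatorname{sat}_1(By)$ is nilpotent. We may assume that $B^m=0$, since this condition is necessary and decidable. Let $Q=\max\{1,\|B\|\}^m$, with the operator norm, and for $a\ge0$ put
\[
F(a,y)=\big(\min\{a,Q|y|\},\ \operatorname{sat}_a(By)\big).
\]
We have $F(0,y)=0$, and $F(a,y)=(a,aF_0(y/a))$ if $Q|y|\ge a>0$. If $Q|y|\le a$, then no saturation occurs in the next $m$ steps, because $|B^{j+1}y|\le Q|B^iy|$ for $i\le j<m$. In that case $F^{m+1}(a,y)=0$. Likewise $F_0^m(y)=0$ if $Q|y|\le1$.

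Consequently $F$ is nilpotent if $F_0$ is. If $F_0$ is not nilpotent, it has arbitrarily long orbit segments in $[-1,1]^m$ with $Q|y|>1$. Then $F$ has arbitrarily long orbit segments of norm $1$.

Storing $y$ by its positive and negative parts, we regard $F$ as a positively homogeneous piecewise linear map of $[0,\infty)^{2m+1}$. Compute a rational $\lambda\ge2$ such that $F$ is $(\lambda/2)$-Lipschitz. Apply Theorem \ref{thm:sim} to $\Phi=\min\{1,\lambda F\}$ with $\eta=1/2$.

If $F_0$ is nilpotent, then some iterate $\Phi^n$ vanishes near $0$. All $\eta$-orbits then satisfy $|\xi_n|=O(|\xi_0|^2)$. Hence $|\G^t(\p)-\ph|=O(|\p-\ph|^2)$ for some fixed $t$. Together with Theorem \ref{thm:sim}(a), this shows that $\ph$ is asymptotically stable.

Otherwise let $\zeta_0,\dots,\zeta_T$ be an orbit segment of $F$ of norm $1$, and put $\eps_n=\lambda^{n-T-2}$. We claim that every $\eta$-orbit from $\eps_0\zeta_0$ satisfies $|\xi_n-\eps_n\zeta_n|\le\eps_n^2$ for $n\le T$. If this holds for some $n<T$, then $|\xi_n|\le2\eps_n\le2\lambda^{-2}$. So $\Phi(\xi_n)=\lambda F(\xi_n)$, and
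\[
|\xi_{n+1}-\eps_{n+1}\zeta_{n+1}|\le\lambda^2\eps_n^2/2+4\eta\eps_n^2\le\eps_{n+1}^2 .
\]
Thus $|\xi_T|\ge\lambda^{-2}/2$, while $|\xi_0|\to0$ as $T\to\infty$. So $\ph$ is not Lyapunov stable.
\end{proof}

The next result completes the dichotomy.

\begin{theorem}\label{thm:dich}
Local stability is decidable if and only if $g$ is convex. The same holds for global stability.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:main} it remains to consider convex $g$. Then $K(x,\cdot,\p)$ is convex, so $\G(\p)$ is always pure. Call a pure strategy \emph{good} if the process started from it ends in an equilibrium equivalent to $\ph$. This is decided by running $2^N$ steps. Now $\ph$ is globally stable if and only if all pure strategies are good. It is locally stable if and only if every pure $\mathbf q$ with $\ph$ in the closure of $\G^{-1}(\mathbf q)$ is good. Since $w_\p$ is a rational function of $\p$, membership in this closure is a first-order statement about the real field, and so is decidable \cite{Tarski}.
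\end{proof}

\begin{remark}
Local stability is not automatic for strictly convex $g$. Consider the mean-variance problem with $\gamma=2$, $E=\{1,2\}$ and $h(x)=x$, where $2$ is absorbing and $1$ moves to either state with probability $1/2$. Continuing at $1$ has the value $1+\theta(2\theta-1)$, where $\theta=1/(1+p_1)$. So $(1,1)$ is an equilibrium, but every $p_1<1$ leads to the non-equivalent equilibrium $(0,1)$. The stability statement in \cite[Theorem 5.4]{CL} therefore needs an assumption which excludes the set of maximizers $\{0,1\}$.
\end{remark}

\section{The complexity of finding equilibria}\label{sec:app}

\subsection{The mean-variance problem}

\begin{theorem}\label{thm:mv}
For the mean-variance problem with any fixed $\gamma$, deciding whether an equilibrium exists is NP-complete, and deciding whether a given equilibrium is globally stable is PSPACE-complete. Both statements hold with $\gamma h\in\{0,\pm1,\pm2\}$.
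\end{theorem}

\begin{proof}
The upper bounds hold for every strictly convex $g$. If an equilibrium exists, then a pure one exists \cite[Theorem 3.7]{CL}. It is verified by solving a linear system and testing $q=0$ and $q=1$. The test for global stability in the proof of Theorem \ref{thm:dich} uses polynomial space. For the lower bounds we rescale $h$ and assume that $\gamma=1$.

\emph{Step 1: Boolean networks.} Consider a network in which every node has at most two inputs and computes their OR or their NOR. Let $F$ be the map which updates all nodes simultaneously. For each node $i$ introduce a main state $i$ and an auxiliary state $i'$. Put $m_x=1$ if $x$ is the auxiliary state of a NOR node, and $m_x=0$ otherwise. Put $h(x)=m_x-1$. Put $b_x=-1/2$ if $x$ is the main state of a NOR node, and $b_x=1/2$ otherwise.

The \emph{successor} of $i$ is $i'$, and the successors of $i'$ are the main states of the inputs of $i$. The chain moves to each successor with probability $\theta$. Otherwise it moves to one of five absorbing states, with payoffs $0,\pm1,\pm2$. Choose the absorption probabilities so that the payoff at absorption, starting from $x$, has mean $m_x$ and variance $1-\theta b_x$. This is possible for all rational $\theta$ below an absolute constant, since $(0,1)$ and $(1,2)$ are interior points of the convex hull of $\{(h,h^2):h=0,\pm1,\pm2\}$.

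Under any $\p$, the first two moments of the payoff from continuing at $x$ differ from their values without stopping by $\theta\sum_yp_y(-1,-2m_y)+O(\theta^2)$. The sum is over the successors of $x$, and the implied constant is absolute. Hence
\begin{equation}\label{margin}
K(x,0,\p)-K(x,1,\p)=\theta\Big(b_x+\sum_y(2m_y-2m_x-1)p_y\Big)+O(\theta^2).
\end{equation}
For pure $\p$ the bracket has absolute value at least $1/2$. Fix $\theta$ so small that the error is at most $\theta/4$, and so that the continuation mean at $x$ is within $1/2$ of $m_x$. This mean then differs from $h(x)$, so $K(x,\cdot,\p)$ is strictly convex and all equilibria are pure outside the absorbing states.

By \eqref{margin}, the best response to a pure strategy is unique at these states. The state $i'$ stops if and only if one of its successors does. The state $i$ copies $i'$ for an OR node, and negates it for a NOR node. Thus $\G^2$ acts on the main states as $F$, and equilibria correspond to fixed points of $F$. The equilibrium belonging to a fixed point is globally stable if all orbits of $F$ reach that point. It is not globally stable if some orbit of $F$ is not eventually constant.

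\emph{Step 2: circuits.} Let $\mathsf C:\{0,1\}^n\to\{0,1\}^n$ be given by a Boolean circuit. Rewrite it with OR and NOR gates in $L$ layers, each reading only the previous one, using one-input OR gates as delays. Identify the output layer with the input layer. In the resulting network, the contents of this layer at the times $t,t+L,t+2L,\dots$ form an orbit of $\mathsf C$. So the fixed points of $F$ correspond to those of $\mathsf C$. If all orbits of $\mathsf C$ reach one fixed point, the same holds for $F$. A cycle of $\mathsf C$ of length at least two gives an orbit of $F$ which is not eventually constant.

Given a Boolean formula, let $\mathsf C(z,\beta)=(z,\beta)$ if $z$ satisfies it, and $\mathsf C(z,\beta)=(z,1-\beta)$ otherwise. A fixed point exists exactly when the formula is satisfiable. This proves NP-hardness.

Next take a deterministic polynomial-space computation with configurations $c\in\{0,1\}^n$ and initial configuration $c_0$. Let $\mathsf C$ act on pairs $(c,t)$ with $0\le t<2^n$ and on one additional fixed point $z^*$, to which all unused bit strings are sent. If $c$ is accepting, send $(c,t)$ to $z^*$. Otherwise send it to $(c_0,0)$ if $t=2^n-1$, and to $(\operatorname{next}(c),t+1)$ if $t<2^n-1$. If the computation accepts, then every orbit reaches $z^*$. If not, then $(c_0,0)$ lies on a cycle of length $2^n$. This proves PSPACE-hardness.
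\end{proof}

\subsection{The variance problem}

Here an equilibrium always exists \cite[Corollary 4.4]{CL}. The relevant class is PPAD, for which finding a Nash equilibrium of a bimatrix game is complete.

\begin{theorem}\label{thm:var}
There are constants $\eps>0$ and $H$ such that finding an $\eps$-equilibrium of a variance problem with $|h|\le H$ is PPAD-complete.
\end{theorem}

The overreaction used in Section \ref{sec:sim} disappears in equilibrium, so we need a different way to amplify signals.

A \emph{port} is a probability distribution on $E$. Its mean and variance are those of $Y=h(X_{\tau_\p})$ when $X_0$ has this distribution. Every rational mean $m$ and rational variance in $[0,4]$ is attained by a \emph{constant port}, supported on absorbing states with payoffs $m$ and $m\pm2$.

A state $x$ is \emph{in front of} a port if that port is its transition law. If the port has mean $m$ and variance $V$, and $D=h(x)-m$, then $K(x,q,\p)=(1-q)V+q(1-q)D^2$. Maximizing over $q$ shows that a best response gives $x$ the mean and variance
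\begin{equation}\label{shift}
(m+\Delta,\ V+\Delta^2),\qquad \Delta=\frac{(D^2-V)^+}{2D},
\end{equation}
with $\Delta=0$ if $D=0$. This is continuous in $(m,V)$. Using $q$ instead of a best response $q^*$ costs at least $D^2(q-q^*)^2$. So in an $\eps$-equilibrium the mean and variance at $x$ differ from \eqref{shift} by at most $\sqrt\eps$ and $\eps$.

A \emph{gadget} is built from an input port and constant ports by finitely many operations of two kinds: forming a rational mixture of ports, and putting a new state in front of a port. Its \emph{response} maps the moments of the input to those of the output when \eqref{shift} is used at each new state.

We say that a port \emph{carries} $t$ if it has mean $t$ and variance $(1+t)^2$. A \emph{terminal} is a state with payoff $-1$ in front of a port whose moments $(\E Y,\E Y^2)$ are close to $(1/2,1)$. By \eqref{shift} it carries
\begin{equation}\label{terminal}
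t=\frac{\E Y^2-1}{2(1+\E Y)} .
\end{equation}

\begin{lemma}[Amplifier]\label{lem:amp}
There is a gadget, ending in a terminal, which turns an input carrying a small $t$ into an output carrying $T(t)$. Here $T$ is a rational function over $\Q$ with $T(0)=0$ and $\lambda:=T'(0)>1$.
\end{lemma}

\begin{proof}
Let $D>\sqrt V>0$, $\Delta=(D^2-V)/(2D)$ and $A>0$. Take two ports with variance $V$ and means $\mu\pm(A+\Delta)$. Put states with payoffs $\mu\pm(A+\Delta-D)$ in front of them, and mix these two states equally. By \eqref{shift} the mixture has mean $\mu$ and variance $V'=V+\Delta^2+A^2$. If we vary $V$ and keep the two means and the two payoffs fixed, then $D$ and $A+\Delta$ are constant, and
\[
\frac{dV'}{dV}=1+\frac{A-\Delta}{D}.
\]
In the limiting case $D=\sqrt V$, $A=\sqrt V/2$ we have $V'/V=5/4$ and $dV'/dV=3/2$. So for every rational $V>0$ there are rational $D>\sqrt V$ and $A>0$ with
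\[
1.2\le V'/V\le1.3,\qquad dV'/dV\ge1.1\,V'/V,\qquad A+\Delta\le\sqrt V .
\]
Start from a rational $V_0\in(0,1)$ and put $V_{j+1}=V_j'$, up to the first $n$ with $V_n\ge1$. Applying the construction at every vertex of a binary tree of depth $n$, we obtain a root with mean $0$ and variance $V_n\le1.3$. The leaves must have variance $V_0$ and prescribed means $\mu$, where $|\mu|\le\sum_{j<n}\sqrt{V_j}\le12$.

Let each leaf be a mixture of the input, with weight $\theta=V_0/200$, and a constant port. Choose the constant port so that the leaf has the prescribed mean and variance when the input carries $0$. This is possible because $\theta+\theta\mu^2/(1-\theta)\le V_0$.

All states in the tree have $D^2>V$. So the moments of the root are rational functions of the mean $m$ and variance $V$ of the input near $(0,1)$. By reflection symmetry, the second moment of the root is even in $m$. For $m=0$, the leaves keep their means and have the common variance $V_0+\theta(V-1)$. Hence the derivative of this second moment in $V$ is at least $\theta\,1.1^nV_n/V_0\ge1.1^n/200$.

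Finally mix the root, with weight $1/10$, with a constant port so that the moments are $(1/2,1)$ when $t=0$. Put a terminal in front. By \eqref{terminal}, $T(0)=0$ and $T'(0)\ge1.1^n/3000$. Since $n\to\infty$ as $V_0\to0$, the lemma follows.
\end{proof}

Fix this amplifier. There are $c,t_0>0$ such that
\begin{equation}\label{distortion}
|T^j(\lambda^{-j}t)-t|\le ct^2\qquad\text{for all $j\ge0$ and }|t|\le t_0 .
\end{equation}
Indeed, $|T(t)-\lambda t|\le c_0t^2$ near $0$. So the numbers $s_i=\lambda^{j-i}T^i(\lambda^{-j}t)$ satisfy $|s_{i+1}-s_i|\le c_0\lambda^{i-j}s_i^2$. For small $t$, induction gives $|s_i|\le2|t|$ for $i\le j$, and summation gives \eqref{distortion}.

Define the \emph{signal} of a port as $s=(10-\E(Y-3)^2)/4$. The signal of a mixture is the corresponding average of signals. A port carrying $t$ has signal $t-t^2/2$.

\begin{lemma}[Switch]\label{lem:switch}
There are rational $\delta>0$ and $H$ with the following property. For all distinct rationals $s_0,s_1$ there is a gadget, ending in a terminal and with payoffs in $[-H,H]$, whose output signal is within $\delta/20$ of $\delta\varphi(s)$ for every input law on $[-H,H]$ with signal $s$. Here
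\[
\varphi(s)=\frac{|s-s_0|-|s-s_1|}{|s_0-s_1|}\in[-1,1].
\]
\end{lemma}

\begin{proof}
Let $H\ge6$ bound the payoffs of the amplifier. Choose $\delta$ with $2\delta\le t_0$ and $(4c+2)\delta\le1/40$. Below $\theta\to0$, and all error terms are uniform in the input.

Mix the input, with weight $\theta$, with a constant port of mean $3$ and variance $1$. The mixture has mean $3+O(\theta)$ and standard deviation $1+\theta v+O(\theta^2)$, where $v=9/2-2s$. Put $v_i=9/2-2s_i$.

Consider a state with $V=1+O(\theta)$ and $|D|=1+O(\theta)$. By \eqref{shift}, up to $O(\theta^2)$ it keeps the variance and projects the mean onto $[h-\sqrt V,h+\sqrt V]$. Fix a sufficiently large rational $B$, independent of $\theta$, and build three branches in front of the mixture. In the table, the first state of a branch is in front of the mixture and the second is in front of the first.
\[
\begin{array}{lll}
\text{first payoff}&\text{second payoff}&\text{resulting mean, up to }O(\theta^2)\\ \hline
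4+\theta B&\text{none}&3+\theta(B-v)\\
4+\theta B&2+\theta(B-2v_1)&3+\theta(B-v_1-|v-v_1|)\\
2-\theta B&4-\theta(B-2v_0)&3-\theta(B-v_0-|v-v_0|)
\end{array}
\]
Each branch has variance $1+2\theta v+O(\theta^2)$. In the second moment of the uniform mixture of the branches, the terms linear in $v$ cancel. What remains is
\[
10+2\theta(B+v_0-v_1)+4\theta|s_0-s_1|\varphi(s)+O(\theta^2).
\]
Mix this port, with weight $1/100$, with a constant port chosen so that the moments become $1/2+O(\theta)$ and $1+\theta|s_0-s_1|\varphi(s)/25+O(\theta^2)$. By \eqref{terminal}, a terminal in front of it carries $\theta|s_0-s_1|\varphi(s)/75+O(\theta^2)$.

Take $\theta=75\delta\lambda^{-j}/|s_0-s_1|$, so that the terminal carries $\lambda^{-j}(\delta\varphi(s)+O(\lambda^{-j}))$. Follow it by $j$ amplifiers. By \eqref{distortion} the output signal is within $(4c+2)\delta^2+O(\lambda^{-j})$ of $\delta\varphi(s)$. A large $j$ completes the proof.
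\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:var}]
Membership in PPAD is Lemma \ref{lem:ppad}. For hardness we use \textsc{Pure-Circuit}, which is PPAD-complete by Deligkas, Fearnley, Hollender and Melissourgos \cite[Theorem 2.1]{DFHM}. An input consists of nodes and gates, each node being the output of exactly one gate. The task is to assign values in $\{0,1,\bot\}$ to the nodes subject to two rules.
\begin{itemize}
\item A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.
\item A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.
\end{itemize}

Represent each node by the final terminal of its own switch. For the output of a NOR gate, the input port is the equal mixture of the two input nodes, and $(s_0,s_1)=(-0.4\delta,-0.6\delta)$. For the two outputs of a PURIFY gate, the input port is the input node, and $(s_0,s_1)$ is $(-0.6\delta,-0.4\delta)$ and $(0.4\delta,0.6\delta)$, respectively. The resulting chain is absorbing and has linear size.

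Only three fixed gadgets occur. By uniform continuity of \eqref{shift} there is therefore a constant $\eps>0$ such that, in every $\eps$-equilibrium, each switch has an output signal within $\delta/10$ of $\delta\varphi(s)$. In particular all node signals lie in $[-1.1\delta,1.1\delta]$. Assign $1$ to a node if its signal is at least $0.9\delta$, assign $0$ if it is at most $-0.9\delta$, and assign $\bot$ otherwise.

At a NOR gate, $s\le-0.9\delta$ if both inputs are $0$, and $s\ge-0.1\delta$ if one of them is $1$. Then $\varphi(s)=1$ and $\varphi(s)=-1$, respectively, as required. At a PURIFY gate the first output is $1$ if $s\ge0$, and the second is $0$ if $s\le0$. Both outputs copy the input if $|s|\ge0.9\delta$. So the assignment is a solution.
\end{proof}

\subsection{General criteria}

\begin{corollary}\label{cor:general}
If $g$ is not concave, then existence of an equilibrium is NP-hard and global stability is PSPACE-hard. If $g$ is convex and not affine, these problems are NP-complete and PSPACE-complete. If $g$ is concave and not affine, then finding an $\eps$-equilibrium is PPAD-complete, with $\eps>0$ and a bound on $|f|$ and $|h|$ depending only on $g$.
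\end{corollary}

\begin{proof}
The instances in Theorems \ref{thm:mv} (with $\gamma=1$) and \ref{thm:var} have uniformly bounded payoffs. Their criteria can be written as $\E f\pm(\E h)^2$, with the signs $+$ and $-$, respectively. Choose a rational $y_0$ with $g''(y_0)=\pm2c$ for the same sign and some $c>0$. For a small rational $\rho>0$ put
\[
\tilde h=y_0+\rho h,\qquad \tilde f=c\rho^2f-g'(y_0)\rho h-g(y_0).
\]
By Taylor's formula, the problem $(\tilde f,g,\tilde h)$ has $\tilde K=c\rho^2(K+O(\rho))$, uniformly over all these instances and all $x,q,\p$.

In the first case a small fixed $\rho$ preserves the signs in \eqref{margin} for pure strategies, and it preserves strict convexity in $q$. So the proof of Theorem \ref{thm:mv} applies. Its upper bounds apply too when $g$ is convex, since a convex non-affine polynomial is strictly convex. In the second case, for small fixed $\rho$, every $(c\rho^2\eps/2)$-equilibrium of the new problem is an $\eps$-equilibrium of the old one. Membership in PPAD is Lemma \ref{lem:ppad}.
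\end{proof}

\begin{remark}\label{rem:inj}
By the same robustness, the payoffs in Theorems \ref{thm:mv} and \ref{thm:var} can be perturbed so that they become distinct. The three completeness results thus also hold with $E\subset\Q$ and $h(x)=x$, as in the examples of \cite{CL}. Our proofs of Theorems \ref{thm:main} and \ref{thm:lyap} do use states with equal payoffs.
\end{remark}

\section{Discussion and relation to the literature}\label{sec:disc}

In the games of \cite{AFP,DGZ,FP}, a reduction can design the preferences of the players. In the variance problem all agents have the same preferences over the law of one random variable, and each of them can only stop or continue. Moreover, the myopic adjustment process evaluates the whole future at each step, so a change at one state is felt at once by every state which can reach it. Proposition \ref{prop:net} deals with this by prescribing the Green matrix $G$ instead of the transition matrix. The remaining quadratic error is the reason why Theorem \ref{thm:main} does not follow directly from \cite{BBKT}, where the dynamics are exact.

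The results show the limits of convergence theorems such as those in \cite{CW,HN,HYZ,HZ}, if one tries to extend them to \eqref{payoff}. For non-convex $g$, every decidable sufficient condition for stability misses some globally stable equilibria. Theorems \ref{thm:mv} and \ref{thm:var} apply to all algorithms. In particular, damping, regularization or penalization cannot give a polynomial-time method for all finite variance problems unless every problem in PPAD can be solved in polynomial time.

These are worst-case statements. If $\G$ is smooth at a fixed point and its Jacobian has spectral radius different from one, then linearization decides asymptotic stability. The equilibria of Section \ref{sec:stab} lie at kinks of $\G$. They do not depend on the rule for breaking ties, since by \eqref{BR} all best responses outside the absorbing states are unique after $k$ steps. Our chains are not skip-free, and we leave open whether stability is decidable for skip-free chains.

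\appendix
\section{Technical results}

\begin{lemma}\label{lem:layers}
Let $\Phi$ be piecewise linear with $\Phi(0)=0$. On $[0,\infty)^d$, the map $\Phi^+$ is a composition of maps $z\mapsto(Wz-b)^+$ with $W$ and $b$ rational and $b\ge0$. These maps can be computed from the expression for $\Phi$.
\end{lemma}

\begin{proof}
We go through the subexpressions $e$ in order. We maintain a composition of the required form, initially the identity, such that $e-e(0)$ is a linear function of its output for every $e$ treated so far. Constants, sums and multiples need nothing new.

Since $\max\{e_1,e_2\}=e_1+(e_2-e_1)^+$, and similarly for minima, it remains to treat $(v+c)^+-c^+$, where $v$ is linear in the current output and $c$ is rational. This equals $(v-|c|)^+$ if $c\le0$, and $v+(-v-c)^+$ if $c>0$. In either case we append a map which copies the current non-negative output and adds one coordinate. At the end $\Phi$ is linear in the output, and one more map gives $\Phi^+$.
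\end{proof}

\begin{lemma}\label{lem:ppad}
If $g$ is concave, then finding an $\eps$-equilibrium is in PPAD.
\end{lemma}

\begin{proof}
Let $d_x(\p)=\partial_qK(x,p_x,\p)$, and let $\Psi(\p)_x$ be the projection of $p_x+d_x(\p)$ onto $[0,1]$. The map $\Psi$ is computable in polynomial time. The expected absorption time solves a rational linear system, so it is at most exponential in the input size. Coupling the coins of two strategies shows that the Lipschitz constant of $\p\mapsto w_\p$ is at most exponential as well. Hence the same holds for $\Psi$, and for a bound $M\ge1$ on all $|d_x|$.

For such maps of a cube, finding $\p$ with $|\Psi(\p)-\p|\le\eps/M$ is in PPAD \cite[Proposition 2.2]{EY}. If $d_x\ge0$, then $\min\{d_x,1-p_x\}\le\eps/M$, and concavity gives $K(x,q,\p)-J_\p(x)\le d_x(1-p_x)\le\eps$ for all $q$. The case $d_x<0$ is symmetric.
\end{proof}

\end{document}
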